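# Sauer's lemma for a class and its differences

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary function $h$ on $[n]$, let $\Delta h(x)=h(x)+h(x-1) \bmod 2$. We ask when a class $\mathcal H$ and its difference classes $\Delta^j\mathcal H$ can attain the bound in Sauer's lemma together. For VC-dimension $d$, exactly $2^{(d+1)(n-d)}$ classes do so along with their first difference, and we describe them all. Suppose next that $VC(\Delta^j\mathcal H)\le d$ for every $j$ in a finite set $K$. If there is an integer $c$ such that every $c-j$ is zero or a power of two, then Sauer's bound remains exact. Otherwise it improves by a constant factor, uniformly for $d$ up to a constant multiple of $n$. The dichotomy rests on a general criterion: for $1\le d\le n-2$, some class attains Sauer's bound in each of several bases of $\mathbb F_2^n$ if and only if their union is a graphic matroid.

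*Keywords:* Sauer's lemma; Maximum classes; Difference classes; Graphic matroids

## 1. Introduction

We identify the binary functions on $[n]=\{1,\dots,n\}$ with the vectors of $V=\mathbb F_2^n$. The unit vectors are $e_1,\dots,e_n$, and we put $e_x=0$ for $x>n$. A class $\mathcal H\subseteq V$ *shatters* $S\subseteq[n]$ if every binary function on $S$ extends to a member of $\mathcal H$. The largest size of such a set is $VC(\mathcal H)$. Write
$$\mathbb S(n,d)=\sum_{i=0}^d\binom ni ,$$
which is $0$ for $d<0$. We use the bound of [13,14,17] in the form given by Pajor [11].

**Lemma 1** (Sauer's Lemma). *A class $\mathcal H$ shatters at least $|\mathcal H|$ sets. In particular, $VC(\mathcal H)\le d$ implies $|\mathcal H|\le\mathbb S(n,d)$.*

A class with $VC(\mathcal H)\le d$ and $|\mathcal H|=\mathbb S(n,d)$ is called *$d$-maximum*. Such classes are plentiful: for fixed $d\geq 2$ there are $n^{\Theta(n^d)}$ of them [1].

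Define the invertible linear map $\Delta:V\to V$ by
$$\Delta h(x)=h(x)+h(x-1),\qquad h(0)=0 .$$
Ratsaby [12] obtained versions of Sauer's lemma for functions of constrained width by passing from $\mathcal H$ to its *difference class*. That class is the translate of $\Delta\mathcal H$ by the all-ones vector. Translation does not affect shattering, so his parameter $VC_\Delta(\mathcal H)$ equals $VC(\Delta\mathcal H)$.

Since $|\Delta\mathcal H|=|\mathcal H|$, the parameters $VC$ and $VC_\Delta$ each give a Sauer bound on the same number, and every further difference gives another. This leads to the question of the present paper. *Do several of these constraints together force a smaller class than one of them alone? When they do not, which classes are extremal for all of them?*

Bounds on $|\mathcal H|$ from the VC-dimension of a derived class have been studied for sumsets by Dvir and Moran [3], and for unions and intersections by Cambie, Girão and Kang [2]. Those operations combine different members of a class, whereas $\Delta$ changes the coordinates. The structure of maximum classes in one fixed system of coordinates goes back to Welzl and Floyd; see [4,5]. Closest to our first theorem is the work of Johnson [8,9] on the maximum classes defined by forbidding one word as a subsequence. We know of no earlier study of classes that are maximum in several systems of coordinates.

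Section 2 contains the statements and Section 3 the proofs.

## 2. Main results

We begin with the first difference. By an *array* we mean a family of bits
$$A=(A_i(x)),\qquad 1\le i\le d+1,\quad i\le x\le n-d-1+i .$$
Thus $x$ ranges over the possible positions of the $i$th smallest element of a $(d+1)$-subset of $[n]$. Let
$$\mathcal D_A=\{g\in V:\text{ there are no }x_1<\dots<x_{d+1}\text{ with }g(x_i)=A_i(x_i)\text{ for all }i\}.$$

**Theorem 1.** *Let $1\le d<n$.*

(a) *The classes $\mathcal H$ and $\Delta\mathcal H$ are both $d$-maximum if and only if $\Delta\mathcal H=\mathcal D_A$ for some array $A$. The array is unique, so there are exactly $2^{(d+1)(n-d)}$ such classes $\mathcal H$.*

(b) *The classes $\mathcal H$, $\Delta\mathcal H$ and $\Delta^2\mathcal H$ are all $d$-maximum if and only if $\Delta^2\mathcal H$ is a Hamming ball of radius $d$, with any centre.*

Arrays that do not depend on $x$ give the classes of [8,9]. Arrays that do not depend on $i$ give the Hamming balls, one of which is the extremal example in [12].

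The second result treats arbitrary linear changes of coordinates. A family of vectors is *graphic* if its matroid of linear dependence is the cycle matroid of a graph.

**Theorem 2.** *Let $1\le d\le n-2$, and let $R_1,\dots,R_r$ be invertible $n\times n$ matrices over $\mathbb F_2$. There is a class $\mathcal H$ for which $R_1\mathcal H,\dots,R_r\mathcal H$ are all $d$-maximum if and only if the columns of*
$$[\,R_1^{-1}\mid\dots\mid R_r^{-1}\,]$$
*form a graphic family.*

In particular the answer does not depend on $d$. The range of $d$ cannot be enlarged, since for $d\in\{0,n-1,n\}$ every class of size $\mathbb S(n,d)$ is $d$-maximum.

We now return to differences. For a finite nonempty set $K$ of nonnegative integers, put
$$\mathbb S_K(n,d)=\max\{|\mathcal H|:\ VC(\Delta^j\mathcal H)\le d\text{ for all }j\in K\}.$$
Call $K$ *dyadic* if there is an integer $c$ with $c-j\in\{0,1,2,4,8,\dots\}$ for all $j\in K$.

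**Theorem 3.** *Let $k=\max K-\min K$ and $1\le d<n$.*

(a) *If $K$ is dyadic, then $\mathbb S_K(n,d)=\mathbb S(n,d)$.*

(b) *If $K$ is not dyadic, $n>3k$ and $d\le n-2$, then $\mathbb S_K(n,d)<\mathbb S(n,d)$.*

(c) *If $K$ is not dyadic and $n\ge3200k^3d$, then*
$$\mathbb S_K(n,d)\le\bigl(1-10^{-6}k^{-4}\bigr)\,\mathbb S(n,d).$$

For example, three consecutive orders form a dyadic set, but four do not. The pair $\{0,k\}$ is dyadic exactly when the ones in the binary expansion of $k$ are consecutive. So the fifth difference is the first that, together with $\mathcal H$ itself, improves Sauer's bound for large $n$. The condition cannot be tested on pairs and is not symmetric: $\{0,3,4\}$ is dyadic, while its mirror image $\{0,1,4\}$ is not.

**Remark 1.** For fixed $K$ and $d$, no more than a constant factor can be gained. Let $\Delta^{\min K}\mathcal H$ consist of all sums of at most $d$ vectors $e_x$ with $x\equiv1 \pmod{k+1}$. For each $0\le i\le k$ the corresponding vectors $\Delta^ie_x$ have disjoint supports. Hence $\mathbb S_K(n,d)\ge\mathbb S(\lceil n/(k+1)\rceil,d)$. We do not determine the best factor in (c).

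## 3. Technical work

### 3.1. Lemmas on maximum classes

Shattering *in a basis* $B$ of $V$ refers to coordinate vectors with respect to $B$. Thus $R\mathcal H$ is $d$-maximum exactly when $\mathcal H$ is $d$-maximum in the basis formed by the columns of $R^{-1}$.

For a subspace $W$, let $\mathcal H/W$ be the image of $\mathcal H$ in $V/W$. Discarding some coordinates amounts to taking the quotient by the span of the corresponding basis vectors. For $e\ne0$ we write $\mathcal H/e$ for $\mathcal H/\langle e\rangle$, and $\mathcal H^e\subseteq V/\langle e\rangle$ for the set of cosets of $\langle e\rangle$ contained in $\mathcal H$.

The next two lemmas are standard (see [4,5]), and we include their short proofs.

**Lemma 2.** *Let $\mathcal H$ be $d$-maximum, where $1\le d<n$.*

(a) *For $x\in[n]$, the class $\mathcal H/e_x$ is $d$-maximum and $\mathcal H^{e_x}$ is $(d-1)$-maximum.*

(b) *The class $V\setminus\mathcal H$ is $(n-d-1)$-maximum.*

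(c) *On each $(d+1)$-set $S$ exactly one pattern $p_S$ is missing from $\mathcal H$, and $\mathcal H$ consists of all functions that avoid every $p_S$.*

**Proof.** The two classes in (a) have VC-dimension at most $d$ and $d-1$. Their sizes add up to $|\mathcal H|=\mathbb S(n-1,d)+\mathbb S(n-1,d-1)$, so both attain the bound of Lemma 1.

Iterating the second assertion of (a) shows that $\mathcal H$ contains a subcube in any $d$ prescribed directions. Hence $V\setminus\mathcal H$ shatters no $(n-d)$-set. Its size is $\mathbb S(n,n-d-1)$, which gives (b).

Iterating the first assertion of (a) gives the patterns $p_S$. The class of all functions avoiding them contains $\mathcal H$ and has VC-dimension at most $d$, so it equals $\mathcal H$. $\square$

A set of points *realizes* a nonzero vector if that vector is the sum of two of the points.

**Lemma 3.** *Let $\Phi$ be a nonempty class with $VC(\Phi)\le1$, and let $X$ be the set of coordinates on which it is not constant. Then $\Phi$ lies in a set of $|X|+1$ points that realizes every $e_x$, $x\in X$. In particular, a $1$-maximum class is an affine basis of $V$ realizing $e_1,\dots,e_n$.*

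**Proof.** Translate so that $0\in\Phi$. The sets $C_x=\{h\in\Phi:h(x)=1\}$, $x\in X$, are nonempty, and any two are nested or disjoint. Partially order $X$ by inclusion of these sets, breaking ties by index. Each $U_x=\{y:y\succeq x\}$ is a chain, and $U_x\setminus\{x\}$ is empty or equals some $U_y$. The support of a nonzero member of $\Phi$ is an upward closed chain, so it equals some $U_x$. Take $0$ and the indicator vectors of the sets $U_x$. $\square$

Let $E$ be a spanning subset of $V$. We call $\mathcal H$ *$d$-maximum for $E$* if it is $d$-maximum in every basis contained in $E$. The next lemma allows vectors from different bases to be mixed.

**Lemma 4.** *Let $1\le d<n$. If $\mathcal H$ is $d$-maximum in each of the bases $B_1,\dots,B_r$, then it is $d$-maximum for $E=B_1\cup\dots\cup B_r$.*

**Proof.** Let $P_d(V)$ be the space of polynomial functions $V\to\mathbb F_2$ of degree at most $d$. It does not depend on a basis, and its dimension is $\mathbb S(n,d)$. We use the known fact that every $\mathbb F_2$-valued function on a class of VC-dimension at most $d$ is the restriction of a polynomial of degree at most $d$ ([7,15]; see [3, Lemma 1.3]). Comparing dimensions, every function on $\mathcal H$ has a *unique* extension in $P_d(V)$.

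Let $e\in E$, and suppose that $f\in P_d(V)$ satisfies $f(h)=f(h+e)$ whenever $h,h+e\in\mathcal H$. We claim that $f$ is invariant under translation by $e$ on all of $V$. Indeed, $f|_{\mathcal H}$ factors through $\mathcal H/e$, which has VC-dimension at most $d$ in the basis induced by any $B_i\ni e$. So $f$ agrees on $\mathcal H$ with the pullback of a member of $P_d(V/\langle e\rangle)$. By uniqueness it equals that pullback.

Now let $B\subseteq E$ be a basis, and let $W$ be spanned by $n-d-1$ of its vectors. Take any function on $\mathcal H/W$, pull it back to $\mathcal H$, and extend it to $f\in P_d(V)$. By the claim, $f$ is $W$-invariant, so it descends to a member of $P_d(V/W)$. Therefore
$$|\mathcal H/W|\le\dim P_d(V/W)=2^{d+1}-1 .$$
Hence $\mathcal H$ shatters no $d+1$ coordinates in the basis $B$. $\square$

A *frame for $E$* is an affine basis $v_0,\dots,v_n$ of $V$ that realizes every nonzero vector of $E$. Regard $v_i+v_j$ as an edge joining $v_i$ and $v_j$. By affine independence, a set of such vectors sums to zero exactly when the corresponding graph has all degrees even. So a set with a frame is graphic.

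Conversely, a graphic spanning set is represented by a connected graph on $n+1$ vertices. Fix a rooted spanning tree, and assign to each vertex the sum of the vectors on its path to the root. This gives a frame. Thus *$E$ is graphic if and only if it has a frame.*

**Remark 2.** Let $\mathcal H$ be $d$-maximum for $E$, where $1\le d<n$, and let $0\ne e\in E$. Write $E/e$ for the image of $E\setminus\{e\}$ in $V/\langle e\rangle$. Applying Lemmas 2 and 3 in the bases contained in $E$ gives the following.

- $\mathcal H/e$ is $d$-maximum for $E/e$, and $\mathcal H^e$ is $(d-1)$-maximum for $E/e$.
- $V\setminus\mathcal H$ is $(n-d-1)$-maximum for $E$.
- If $d=1$, then $\mathcal H$ is a frame for $E$.

**Lemma 5.** *If $v_0,\dots,v_n$ is a frame for $E$ and $1\le d<n$, then*
$$\mathcal H=\Bigl\{\sum_{i\in I}v_i:\ I\subseteq\{0,\dots,n\},\ |I|\le d,\ |I|\equiv d \pmod 2\Bigr\}$$
*is $d$-maximum for $E$.*

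**Proof.** The sums are distinct by affine independence, and by Pascal's rule there are $\mathbb S(n,d)$ of them. A basis in $E$ is a spanning tree on the frame. Modulo the span $W$ of $n-d-1$ of its edges, the frame has only $d+2$ distinct points. Equal points cancel in pairs, so the same count gives $|\mathcal H/W|\le\mathbb S(d+1,d)<2^{d+1}$. $\square$

For the frame $0,e_1,\dots,e_n$, this class is the Hamming ball $\mathcal B_d$ of radius $d$ about $0$. For $i\ge0$ we have
$$\Delta^ie_x=\sum_{y=0}^{i}\binom iy e_{x+y}, \tag{1}$$
and in particular $\Delta^{2^a}e_x=e_x+e_{x+2^a}$. The frame realizes these vectors, so
$$\Delta^{-i}\mathcal B_d\ \text{ is $d$-maximum for every } i\in\{0,1,2,4,8,\dots\}. \tag{2}$$

### 3.2. Proof of Theorem 1

*Sufficiency in* (a). Extend each $A_i$ arbitrarily to $[n]$, which does not change $\mathcal D_A$. Scan $g\in V$ from left to right. Mark the first position where $g$ agrees with $A_1$, then the first later position where it agrees with $A_2$, and so on. This greedy procedure makes $d+1$ marks exactly when $g\notin\mathcal D_A$. Every set of at most $d$ positions is the set of marks of exactly one $g$. Hence $|\mathcal D_A|=\mathbb S(n,d)$. By definition $\mathcal D_A$ misses a pattern on every $(d+1)$-set, so it is $d$-maximum.

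Let $\mathcal H=\Delta^{-1}\mathcal D_A$, and fix $0=x_0<x_1<\dots<x_{d+1}\le n$. If $\mathcal H$ shattered $\{x_1,\dots,x_{d+1}\}$, some $h\in\mathcal H$ would satisfy
$$h(x_i)+h(x_{i-1})\ne\sum_{x_{i-1}<x\le x_i}\bigl(1+A_i(x)\bigr),\qquad 1\le i\le d+1 .$$
The left side is the sum of $\Delta h$ over the same interval. So $\Delta h$ agrees with $A_i$ somewhere in the $i$th interval, for every $i$. This contradicts $\Delta h\in\mathcal D_A$. Hence $\mathcal H$ is $d$-maximum too.

*Necessity in* (a). We first prove a local statement. Let $\mathcal D$ be $d$-maximum for a set $E$ that contains the unit vectors and $e_x+e_y$, where $x\ne y$ lie in $[n]$. Let $p_S$ be its missing patterns. We claim that for every $(d+2)$-set $U$ containing $x$ and $y$,
$$p_{U\setminus\{x\}}\ \text{ and }\ p_{U\setminus\{y\}}\ \text{ agree on }U\setminus\{x,y\}. \tag{3}$$

By Remark 2, the set of patterns missing from $\mathcal D$ on $U$ is a frame for the image of $E$ in $\mathbb F_2^U$. Its edges $e_x$, $e_y$ and $e_x+e_y$ sum to zero, so they form a triangle. The ends of the edge $e_x$ are the two extensions of $p_{U\setminus\{x\}}$ to $U$, and likewise for $y$. The common end of these two edges extends both patterns. This proves (3).

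Suppose now that $\mathcal H$ and $\mathcal D=\Delta\mathcal H$ are $d$-maximum. Then $\mathcal D$ is $d$-maximum in the bases $\{e_x\}$ and $\{e_x+e_{x+1}\}$. By Lemma 4, (3) applies with $y=x+1$. In other words, moving one element of a $(d+1)$-set $S$ to a vacant adjacent position does not change $p_S$ at the other elements.

Two $(d+1)$-sets with the same $i$th smallest element $z$ are connected by such moves that leave $z$ fixed. Thus $p_S(z)$ depends only on $i$ and $z$. Call it $A_i(z)$. Lemma 2(c) gives $\mathcal D=\mathcal D_A$. Every entry of $A$ occurs in a missing pattern, so $A$ is unique.

*Part* (b). Sufficiency follows from (2) by translation. For necessity, put $\mathcal D=\Delta^2\mathcal H$. Part (a) gives $\mathcal D=\mathcal D_A$. The class $\mathcal D$ is also $d$-maximum in the basis $\{e_x+e_{x+2}\}$, so (3) applies with $y=x+2$.

Suppose that $A_i(z)$ and $A_{i+1}(z)$ are both defined, that is, $1\le i\le d$ and $i+1\le z\le n-d-1+i$. There is then a $(d+2)$-set $U$ containing $z-1,z,z+1$ whose $(i+1)$st element is $z$. Applying (3) to $z-1$ and $z+1$ gives $A_i(z)=A_{i+1}(z)$. So $\mathcal D$ consists of the functions that agree with one fixed function in at most $d$ places. This is a Hamming ball of radius $d$. $\square$

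### 3.3. Proof of Theorem 2

We need two classical results, both of which can be found in [10].

- (Tutte [16]) A binary matroid that is not graphic has a minor isomorphic to $F_7$, $F_7^*$, $M^*(K_{3,3})$ or $M^*(K_5)$. These have ranks $3,4,4$ and $6$.
- (Whitney [18]) If a graph without isolated vertices has the same labelled cycle matroid as a simple $3$-connected graph, then the two graphs differ only in the names of their vertices.

Let $E$ be the set of columns. If $E$ is graphic, Lemma 5 supplies the required class. Conversely, suppose that a class exists and that $E$ is not graphic. By Lemma 4 the class is $d$-maximum for $E$.

*Reduction to one case.* Let $N$ be a minor of $E$ from Tutte's list, of rank $\rho$. Like any minor, $N$ is obtained by contracting an independent set and then passing to a spanning subset. We perform the contractions one at a time, keeping a class that is $d'$-maximum for the current set in the current dimension $n'$, with $1\le d'\le n'-2$.

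Before each contraction we have $n'>\rho\ge3$. If $d'\le n'-3$, take the quotient of the class. If $d'=n'-2$, first replace the class by its complement, which changes $d'$ to $1$, and then take the quotient. Remark 2 justifies both steps.

We obtain a class that is $d'$-maximum for $N$, with $1\le d'\le\rho-2$. Taking the complement if necessary, we may assume $d'\le(\rho-1)/2$. If $d'=1$, the class is a frame for $N$, which is impossible. The only remaining case is $N=M^*(K_5)$ and $d'=2$.

*The remaining case.* Call the class $\mathcal G$, and label the ten distinct nonzero vectors of $N$ by the edges of $K_5$. For each $e\in N$, the class $\mathcal G^e$ is a frame for $N/e=M^*(K_5\setminus e)$.

The graph $K_5\setminus e$ is the triangular bipyramid. Its faces are the triangles of $K_5$ that contain exactly one end of $e$, and its planar dual is the $3$-connected triangular prism. By Whitney's theorem, the labels of the edges at any point of the frame $\mathcal G^e$ form one of these triangles.

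Fix $g\in\mathcal G$. For distinct $e,f\in N$, write $e\sim f$ if $g+\langle e,f\rangle\subseteq\mathcal G$. This relation is symmetric. We have just shown that whenever $g+e\in\mathcal G$, the set
$$\tau(e)=\{f:f\sim e\}$$
is the edge set of a triangle containing exactly one end of $e$.

Choose $g$ and $e$ with $g,g+e\in\mathcal G$. Number the vertices of $K_5$ so that $e=12$ and $\tau(12)$ is the triangle $134$. Then $12\in\tau(34)$, so $\tau(34)$ is $123$ or $124$. By symmetry assume it is $123$. Now $13\sim12$ and $13\sim34$. So the triangle $\tau(13)$ contains the disjoint edges $12$ and $34$, a contradiction. $\square$

**Remark 3.** Let $\mathcal H$ be $d$-maximum with $1\le d\le n-2$. Apply Lemma 4 and Theorem 2 to all the bases in which it is $d$-maximum. These bases are then exactly the spanning trees of a simple graph on $n+1$ vertices. By Cayley's formula there are at most $(n+1)^{n-1}$ of them, and by Lemma 5 the Hamming ball attains this number.

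### 3.4. Lemmas for Theorem 3

Put $J=\{\max K-j:j\in K\}$, so that $\min J=0$ and $\max J=k$. After replacing $\mathcal H$ by $\Delta^{\max K}\mathcal H$, the constraints say that the VC-dimension is at most $d$ in each of the bases
$$B_i=\{\Delta^ie_x:x\in[n]\},\qquad i\in J .$$
The set $K$ is dyadic exactly when a translate of $J$ lies in $\{0,1,2,4,\dots\}$. In particular, $k\ge3$ if $K$ is not dyadic.

We first find a local obstruction. In the next lemma the coordinates are indexed by $\mathbb Z$, and $\Delta^ie_x$ is given by (1) without truncation. Recall Lucas' theorem: $\binom iy$ is odd exactly when $y\ge0$ and every power of two in the binary expansion of $y$ occurs in that of $i$.

**Lemma 6.** *If $K$ is not dyadic, there is a nongraphic set of at most $3k+7$ vectors $\Delta^ie_x$, all supported in $[-k,2k]$. The exponents $i$ lie in a set $J'\subseteq J$ with $0\in J'$ and $|J'|\le3$.*

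**Proof.** We take the $3k+1$ unit vectors of the interval and at most six further vectors. If this set had a frame, the unit vectors would form a spanning tree with edges labelled $-k,\dots,2k$. The support of each further vector would be the edge set of a path in this tree.

*Case 1: the binary expansion of some $i\in J$ has at least two blocks of ones.* Let $\alpha<\beta$ be the highest powers of two in two different blocks. Then $4\alpha\le\beta\le k$, and neither $2\alpha$ nor $2\beta$ occurs in $i$. Take $\Delta^ie_x$ for $x=0,-\alpha,\alpha,-\beta,\beta$.

By Lucas' theorem, $\binom iy$ is odd for $y\in Y=\{0,\alpha,\beta,\alpha+\beta\}$. It is even for $y=2\alpha,\ \beta+2\alpha,\ \beta-\alpha$, whose expansions contain $2\alpha$, and for $y=2\beta,\ 2\beta+\alpha$. Hence the five supports meet $Y$ in
$$Y,\quad\{0,\beta\},\quad\{\alpha,\alpha+\beta\},\quad\{0,\alpha\},\quad\{\beta,\alpha+\beta\}.$$
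Contract all tree edges outside $Y$. Paths remain paths, so we obtain a path with four edges in which four different pairs of edges are adjacent. Such a path has only three adjacent pairs, a contradiction.

*Case 2: every nonzero $i\in J$ has a single block of ones.* Then $i=(\ell-1)t$, where $t$ and $\ell\ge2$ are powers of two. The support of $\Delta^ie_x$ is $\{x,x+t,\dots,x+i\}$. Call $t$ the step and $\ell$ the length of $i$.

If all lengths were $2$, then $J\subseteq\{0,1,2,4,\dots\}$. If all steps were equal to $t$, then $J+t$ would consist of powers of two. Both are excluded. Choose $i\in J$ of length at least $4$ with the smallest possible step $t$, and choose a nonzero $i'\in J$ with step $t'\ne t$. Either $t'>t$, or $t'<t$ and $i'$ has length $2$.

Let $P_x$ and $P'_x$ be the supports of $\Delta^ie_x$ and $\Delta^{i'}e_x$. Take the six vectors with supports
$$P_0,\quad P_{t-i},\quad P_t,\quad P'_0,\quad P_{t'},\quad P'_{2t}.$$
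All lie in $[-k,2k]$. The first three paths meet $\{0,t,2t\}$ in $\{0,t,2t\}$, $\{0,t\}$ and $\{t,2t\}$. So the edge $t$ separates the edge $0$ from the edge $2t$ in the tree.

The last three paths contain, respectively, the pairs of edges
$$\{0,t'\},\quad\{t',t'+2t\},\quad\{t'+2t,2t\}.$$
Their union therefore connects the edges $0$ and $2t$. But none of them contains the edge $t$. This is clear for $P'_{2t}$, and for the other two when $t'>t$. When $t'<t$, we have $P'_0=\{0,t'\}$, and no element of $P_{t'}$ is divisible by $t$. This contradiction completes the proof. $\square$

A class that is only close to maximum need not contain two points differing in a single coordinate. The next lemma supplies such pairs at a controlled cost. Let $\mathrm{sh}(\Phi)$ be the number of sets shattered by $\Phi$, and let $\mathrm{sh}_2(\Phi)$ be the number of those of size at least two.

**Lemma 7.** *Let $\Phi$ be a nonempty class, and let $X$ be its set of nonconstant coordinates. By adding at most*
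$$\mathrm{sh}(\Phi)-|\Phi|+\mathrm{sh}_2(\Phi)$$
*points to $\Phi$, one can realize every $e_x$, $x\in X$.*

**Proof.** Form $Y\subseteq X$ by choosing one element from each shattered pair, so that $|Y|\le\mathrm{sh}_2(\Phi)$. Split $\Phi$ into nonempty classes $\Phi_a$ according to the restriction $a$ to $Y$. Each has VC-dimension at most one. Let $X_a\subseteq X\setminus Y$ be its set of nonconstant coordinates, and put $X'=\bigcup_aX_a$.

Enlarge each $\Phi_a$ to $1+|X_a|$ points by Lemma 3. For each $x\in X\setminus X'$, add one more point to realize $e_x$. The resulting set contains $\Phi$, realizes all the required vectors, and has size at most
$$\#\{a\}+\sum_{x\in X'}\#\{a:x\in X_a\}+|X\setminus(X'\cup Y)|+|Y|. \tag{4}$$

By Lemma 1, the first term is at most the number of shattered subsets of $Y$. If $\{a:x\in X_a\}$ shatters $T\subseteq Y$, then $\Phi$ shatters $T\cup\{x\}$. So the summand indexed by $x$ is at most the number of shattered sets of this form. The third term counts shattered singletons outside $X'\cup Y$. These families of shattered sets are disjoint, so (4) is at most $\mathrm{sh}(\Phi)+\mathrm{sh}_2(\Phi)$. $\square$

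Finally, we show that many independent obstructions require many extra points. The weights allow us to average over sets that realize only part of an obstruction. We write $\mathrm{rk}$ for rank, and $\lambda(X)=\sum_{e\in X}\lambda_e$.

**Lemma 8.** *Let $N$ be a minimal nongraphic set of vectors, with $|N|=m$. Let $E\subseteq V$ have rank $w$ and be, as a matroid, the direct sum of $q$ copies $N_1,\dots,N_q$ of $N$ and an independent set. There are weights $\lambda_e\in[0,1]$ with*
$$\lambda(E)=w+\frac q{2m}$$
*such that $|\Psi|-1\ge\lambda(X)$ whenever a nonempty set $\Psi\subseteq V$ realizes every vector of $X\subseteq E$.*

**Proof.** By minimality, $N$ is a connected matroid. Fix a basis $B$ of $N$, and join $e\in B$ to $f\in N\setminus B$ when $B-e+f$ is a basis. This fundamental graph is connected because $N$ is. The edges of a spanning tree of it give $m-1$ bases, so together with $B$ we have $m$ bases. Let $\mu_e$ be the fraction of them that contain $e$. Then $\mu(N)=\mathrm{rk}\,N$.

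If $\emptyset\ne X\subsetneq N$, some edge of the spanning tree has exactly one end in $X$. Hence the $m$ bases do not all meet $X$ in the same number of elements, and
$$\mu(X)\le\mathrm{rk}\,X-1/m .$$
Put $\lambda_e=\mu_e+1/(2m^2)$ on each copy of $N$, and $\lambda_e=1$ on the rest of $E$. These weights lie in $[0,1]$ and have the stated total. If $X\subseteq E$ contains exactly $b$ of the copies in full, then
$$\lambda(X)\le\mathrm{rk}\,X+\frac b{2m}. \tag{5}$$

Suppose that $\Psi$ realizes $X$. The even-sized subsets of $\Psi$ form a vector space of dimension $|\Psi|-1$. Let $\sigma$ be the linear map that sends a subset to the sum of its points. Its image contains $X$, so
$$|\Psi|-1\ge\mathrm{rk}\,X+\dim\ker\sigma. \tag{6}$$

For each $N_\nu\subseteq X$, choose one pair of points realizing each vector of $N_\nu$. These pairs form a graph $G_\nu$ with $m$ edges. The map $\sigma$ is not injective on their span, since otherwise $N_\nu$ would be the cycle matroid of $G_\nu$. Choose a nonempty set $\kappa_\nu\in\ker\sigma$ in this span.

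The set $\kappa_\nu$ has at most $2m$ points and meets every component of $G_\nu$ in an even number of them. So it contains two points of one component, and their sum is a nonzero vector in the span of $N_\nu$. These $b$ sums are linearly independent. Therefore $|\bigcup_\nu\kappa_\nu|\ge b$.

On the other hand, this union is already covered by a maximal linearly independent subfamily of the $\kappa_\nu$. So it has at most $2m\dim\ker\sigma$ points. Thus $\dim\ker\sigma\ge b/(2m)$, and the lemma follows from (5) and (6). $\square$

### 3.5. Proof of Theorem 3

For (a), take $\mathcal H=\Delta^{-c}\mathcal B_d$ and use (2). For (b), translate the obstruction of Lemma 6 into $[n]$. Then $\bigcup_{i\in J}B_i$ is not graphic, and Theorem 2 applies.

For (c), let $\mathcal H$ have VC-dimension at most $d$ in each $B_i$, $i\in J$, and put
$$Z=\mathbb S(n,d)-|\mathcal H| .$$
We split $\mathcal H$ into fibres over an initial segment of $[n]$ and count shattered sets within the fibres. A similar splitting is used for Sperner families in [6]. What matters here is that the fibres are the same in all the bases $B_i$.

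*The window.* Let $N$ be a minimal nongraphic subset of the set in Lemma 6. Put $m=|N|\le6k$ and $L=3k+1\le4k$. Let $w=qL$ be the largest multiple of $L$ for which $\theta=wd/n$ is at most $1/(800k^2)$. The hypothesis on $n$ gives $q\ge1$, and hence
$$\frac1{1600k^2}\le\theta\le\frac1{800k^2}. \tag{7}$$

Let $W$ be the span of the last $w$ unit vectors. Since $\Delta$ is triangular, $W$ is also spanned by
$$B_i'=\{\Delta^ie_x:n-w<x\le n\}\subseteq B_i$$
for every $i$. Divide the last $w$ positions into $q$ intervals of length $L$, and place a translate of $N$ in each. Add unit vectors, each outside the span of the vectors already chosen, until the resulting set $E$ spans $W$.

Then $E\subseteq\bigcup_{i\in J'}B'_i$. For each $e\in E$, fix $i(e)\in J'$ with $e\in B'_{i(e)}$. Lemma 8 gives weights with
$$\lambda(E)=w+\frac w{2mL}\ge w+\frac w{48k^2}. \tag{8}$$

*Counting in the fibres.* Call the nonempty intersections $\Phi$ of $\mathcal H$ with cosets of $W$ its *fibres*. Put
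$$S_j=\mathbb S(n-w,d-j),\qquad Q=\sum_{j\ge2}\binom wjS_j .$$
By Vandermonde's identity, $\mathbb S(n,d)=S_0+wS_1+Q$.

For $i\in J'$ and $T\subseteq B'_i$, let $a_i(T)$ be the number of fibres that shatter $T$ in the basis $B_i$. These fibres form a class in $V/W$. If that class shatters $T'\subseteq B_i\setminus B'_i$, then $\mathcal H$ shatters $T\cup T'$. Lemma 1 therefore gives
$$a_i(T)\le S_{|T|}. \tag{9}$$

Let $\mathrm{sh}^i$ and $\mathrm{sh}^i_2$ count shattered sets in the basis $B_i$, and define
$$Z'_i=\sum_\Phi\bigl(\mathrm{sh}^i(\Phi)-|\Phi|\bigr),\qquad Z''_i=\sum_{T\subseteq B'_i}\bigl(S_{|T|}-a_i(T)\bigr).$$
All the summands are nonnegative. Since $\sum_\Phi\mathrm{sh}^i(\Phi)=\sum_Ta_i(T)$, we have $Z'_i+Z''_i=Z$. From (9) and Lemma 1 we also get
$$\sum_\Phi\mathrm{sh}^i_2(\Phi)\le Q,\qquad\sum_\Phi(|\Phi|-1)\le wS_1+Q .$$

Apply Lemma 7 to the fibre $\Phi$ separately in each basis $B_i$, $i\in J'$. Let $\Psi_\Phi$ be the union of the enlarged sets. As $|J'|\le3$,
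$$\sum_\Phi(|\Psi_\Phi|-1)\le wS_1+4Q+\sum_{i\in J'}Z'_i. \tag{10}$$
Each $e\in E$ is realized by at least $a_{i(e)}(\{e\})$ of the sets $\Psi_\Phi$. By Lemma 8, and since $0\le\lambda_e\le1$,
$$\sum_\Phi(|\Psi_\Phi|-1)\ge\sum_{e\in E}\lambda_e\,a_{i(e)}(\{e\})\ge\lambda(E)S_1-\sum_{i\in J'}Z''_i. \tag{11}$$
Combining (8), (10) and (11) yields
$$3Z\ge\frac{wS_1}{48k^2}-4Q. \tag{12}$$

*The estimates.* We have $w+d\le n/2$. Comparing consecutive binomial coefficients gives
$$S_{j+1}\le\frac{2d}nS_j\quad(j\ge0),\qquad S_0\le\frac ndS_1 .$$
Consequently
$$Q\le wS_1\sum_{j\ge2}\frac{(2\theta)^{j-1}}{j!}\le2\theta\,wS_1,\qquad \mathbb S(n,d)\le wS_1\Bigl(\frac1\theta+1+2\theta\Bigr)\le\frac{2wS_1}\theta .$$
Substituting in (12) and using (7), we obtain
$$3Z\ge\frac{wS_1}{96k^2}\ge\frac{\theta\,\mathbb S(n,d)}{192k^2}\ge\frac{\mathbb S(n,d)}{307200\,k^4}.$$
Hence $Z\ge10^{-6}k^{-4}\,\mathbb S(n,d)$, which proves (c). $\square$

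## References

[1] N. Alon, S. Moran, A. Yehudayoff, Sign rank versus VC dimension, arXiv:1503.07648.

[2] S. Cambie, A. Girão, R.J. Kang, VC dimension and a union theorem for set systems, arXiv:1808.02352.

[3] Z. Dvir, S. Moran, A Sauer–Shelah–Perles lemma for sumsets, arXiv:1806.05737.

[4] S. Floyd, Space-bounded learning and the Vapnik–Chervonenkis dimension, Ph.D. Thesis, University of California, Berkeley, 1989.

[5] B. Gärtner, E. Welzl, Vapnik–Chervonenkis dimension and (pseudo-)hyperplane arrangements, *Discrete and Computational Geometry* 12 (1994) 399–432.

[6] G. Ge, H. Wang, Z. Xu, Y. Zhang, Largest Sperner families with bounded VC-dimension, arXiv:2611.06860.

[7] L. Gurvits, Linear algebraic proofs of VC-dimension based inequalities, in: *Computational Learning Theory*, Springer, 1997, pp. 238–250.

[8] H. Johnson, Dp-rank and forbidden configurations, *Notre Dame Journal of Formal Logic* 54 (1) (2013).

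[9] H. Johnson, Vapnik–Chervonenkis density on indiscernible sequences, stability, and the maximum property, arXiv:1302.5446.

[10] J. Oxley, *Matroid Theory*, second ed., Oxford University Press, 2011.

[11] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris, 1985.

[12] J. Ratsaby, Constrained versions of Sauer's lemma, *Discrete Applied Mathematics* 156 (2008) 2753–2767.

[13] N. Sauer, On the density of families of sets, *Journal of Combinatorial Theory (A)* 13 (1972) 145–147.

[14] S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, *Pacific Journal of Mathematics* 41 (1972) 247–261.

[15] R. Smolensky, Well-known bound for the VC-dimension made easy, *Computational Complexity* 6 (1997) 299–300.

[16] W.T. Tutte, Matroids and graphs, *Transactions of the American Mathematical Society* 90 (1959) 527–552.

[17] V.N. Vapnik, A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory of Probability and its Applications* 16 (1971) 264–280.

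[18] H. Whitney, 2-isomorphic graphs, *American Journal of Mathematics* 55 (1933) 245–254.
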